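\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\seq}{\vdash}
\newcommand{\impl}{\supset}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\LKE}{\ensuremath{\mathbf{LK}_{\Ecal}}}
\newcommand{\wid}{\mathrm{wd}}
\newcommand{\Def}{\mathrm{Def}}
\newcommand{\wt}[1]{\|#1\|}
\newcommand{\Ini}{\mathit{In}}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\Fin}{\mathit{Fin}}
\newcommand{\Fst}{\mathit{Fst}}
\newcommand{\Nx}{\mathit{Nx}}
\newcommand{\Dig}{\mathit{Dig}}
\newcommand{\Car}{\mathit{Car}}
\newcommand{\Cf}{\mathit{Cf}}
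\newcommand{\Run}{\mathit{Run}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\ee}{\mathsf{e}}

\title{From Instance Proofs to Proof Schemata:\\ A Sharp Width Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A proof schema describes proofs of all instances $S(0),S(1),\ldots$ of a sequent by a finite recursion. We ask when separately given proofs of the instances force a schema to exist. We work with one parameter, in a calculus with equality and addition. A proof is measured by its \emph{width}, a variant of tree-width which also bounds the size of the single proof steps.

Suppose that all instances are provable and that, for all large $m$, the instance $S(m)$ has a proof of width at most $\log\log\log m-c$, where $c$ depends only on the signature. We show that $S$ then has a proof schema. No uniformity of the given proofs is assumed. For every $\eta>0$ the statement fails at width $(1+\eta)\log\log\log m$. As a consequence, a sequent has a schema with recursion arguments built from the parameter, zero and successor if and only if its instances have proofs of bounded width. For each bound this is decidable, and the schema can be computed.

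We also prove a gap theorem for proof length. It concerns \emph{local} sequents, the Skolemized unrollings of equality-free transition systems in which every symbol carries a time index. If all instances are provable, Herbrand complexity $o(m\log\log\log m)$ implies both linear Herbrand complexity and the existence of a schema, whereas $O(m\log\log\log m)$ implies neither.

\smallskip
\noindent\textbf{Keywords:} Proof schemata, induction, Herbrand sequents, tree-width, generalization of proofs.
\end{abstract}

\section{Introduction}

Induction stands in the way of cut-elimination, and hence of Herbrand's theorem. Dunchev, Leitsch, Rukhaia and Weller~\cite{DLRW} get around this obstacle by replacing an inductive proof of $S(n)$ with the sequence of proofs of its numerical instances. A recursive description of such a sequence is a \emph{proof schema}. Their method has since been extended to stronger recursions and to the extraction of schematic Herbrand sequents~\cite{LPW,CLL,LL,LLM}; see~\cite{AEL} for the related case of cyclic proofs.

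In practice one often has the instances first. In the analysis of F\"urstenberg's proof~\cite{Furst}, which motivated~\cite{DLRW}, small cases were computed and the general pattern was found by hand. The authors of~\cite{DLRW} point out that schematic refutations cannot be constructed automatically in general, and they ask for settings which allow more automation. Behind this lies a basic question. \emph{Which property of the individual proofs of $S(0),S(1),\ldots$ guarantees that $S(n)$ has a proof schema?}

The classical candidate is length. Kreisel's conjecture, proved by Parikh~\cite{Parikh} for a version of arithmetic, passes from instance proofs with a bounded number of steps to the general statement. But in pure logic this hypothesis already gives a proof of $S(s^j(x))$, for some $j$, without induction~\cite{KP}. Linear length, on the other hand, is too generous. Let $S(n)$ say, by Horn clauses, that a given two-counter machine runs for at least $n$ steps. If the machine never halts, the instances have Herbrand sequents of linear length. Non-halting is not recursively enumerable, so one of these sequents has no schema.

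We show that the question has a precise answer in terms of tree-width. A proof is viewed as a collection of small steps which share terms and formulas. Its width is at most $w$ if each step has size at most $w$ and the collection can be split recursively along interfaces of at most $w$ shared objects. For a Herbrand sequent, the width is at most the tree-width of its natural graph plus a constant. The following results hold for one parameter, in the calculus of~\cite{DLRW} with equality and addition. Logarithms are to base $2$.

\begin{enumerate}
\item If the instances up to $2^{2^{2^{w+c}}}$ have proofs of width at most $w$, then all instances do, and $S(n)$ has a proof schema with a single induction. The constant $c$ depends only on the signature (Theorem~\ref{thm:cutoff}).
\item Call a schema \emph{plain} if its recursion arguments are built from the parameter, zero and successor; its cut formulas are arbitrary. A sequent with provable instances has a plain schema iff the instances have bounded width, iff their width is eventually at most $\log\log\log m-c$ (Theorem~\ref{thm:main}). Whether all instances have width at most a given $w$ is decidable, and the schema can then be computed (Theorem~\ref{thm:decide}).
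\item For the local sequents of Section~\ref{sec:gap}, length alone suffices. If all instances are provable and the Herbrand complexity is $o(m\log\log\log m)$, then it is $O(m)$ and there is a plain schema (Theorem~\ref{thm:gap}).
\item These bounds are sharp. For every $\eta>0$ there is a local sequent with provable instances, of width eventually at most $(1+\eta)\log\log\log m$ and Herbrand complexity $O(m\log\log\log m)$, which has no proof schema, plain or not (Theorem~\ref{thm:sharp}).
\end{enumerate}

The closest earlier work is that of Eberhard and Hetzl~\cite{EH}. They generalize the witness terms of instance proofs to a tree grammar and then search for an invariant which fits it. Here the invariant is constructed outright, may have many quantifier alternations, and is guaranteed to exist below the threshold. For regular \emph{propositional} schemata, a decision procedure based on detecting repetitions is due to Aravantinos, Caferra and Peltier~\cite{ACP}.

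Several of our tools are borrowed. Finite interface types come from the theory of graphs of bounded tree-width~\cite{Courcelle}. Theorem~\ref{thm:gap} is modelled on the crossing-sequence theorems for one-tape machines~\cite{Hennie,Hartmanis}, and our estimate of periods follows the analysis of unary grammars in~\cite{PSW}. Invariants are obtained from interpolants of bounded instances in~\cite{McMillan}, and terms are quantified in subterm order in~\cite{Huang}. The counterexample combines the use of the least non-divisor~\cite{AM} with the checking of a long computation by a short counter~\cite{MS}.

Section~\ref{sec:notation} fixes the calculus and Section~\ref{sec:width} defines width. In Section~\ref{sec:types} we attach a first-order formula to each part of a proof. Section~\ref{sec:main} assembles these formulas into a schema. Section~\ref{sec:gap} treats Herbrand complexity, and Section~\ref{sec:sharp} proves sharpness.

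\section{Notations and Definitions}\label{sec:notation}

We use the schematic language of~\cite{DLRW}, with a sort $\omega$ for numbers and a sort $\iota$ for individuals. The signature is finite and contains $0$, $s$ and a ground term of each sort. Some function and predicate symbols are \emph{defined} by a set $\Ecal$ of primitive recursive rewrite rules, and $\LKE$ is the sequent calculus with rewriting modulo $\Ecal$.

We make two standing assumptions. The language has equality, whose axioms are available as initial sequents. And $\Ecal$ contains the definition of addition,
\[
0+x\to x,\qquad s(y)+x\to s(y+x).
\]
We also admit a decidable set $\Acal$ of closed axioms. It is empty in Sections~\ref{sec:gap} and~\ref{sec:sharp}.

A \emph{model} is a structure satisfying $\Acal$ and the rules of $\Ecal$, read as universally closed equations and equivalences. It is \emph{standard} if the sort $\omega$ is $\N$ with its zero and successor. A formula is \emph{valid} if it holds in all models, standard or not. By G\"odel's completeness theorem this means that it is provable.

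We identify a sequent $S(n)$ with its associated formula $A(n)$, and assume that $n:\omega$ is its only free variable. We write $\bar m$ for $s^m(0)$ and
\[
L(m)=\log\log\log m.
\]

\begin{definition}[proof schema~\cite{DLRW}]
A \emph{proof schema} consists of proof symbols $\psi_1,\ldots,\psi_\alpha$, sequents $S_i(n,\vec x)$, and derivations $\pi_i$ of $S_i(0,\vec x)$ and $\nu_i$ of $S_i(s(k),\vec x)$, in which $k$ is not an eigenvariable. Their leaves are initial sequents or \emph{links} $\psi_j(t,\vec u)$, standing for $S_j(t,\vec u)$. Both $\pi_i$ and $\nu_i$ may contain links with $j>i$ in which $t$ has no variable other than $k$. In addition, $\nu_i$ may contain links $\psi_i(k,\vec u)$. The end-sequent of the schema is $S_1$.

We call the schema \emph{plain} if the first argument of every link has the form $s^l(k)$ or $s^l(0)$.
\end{definition}

Plainness restricts neither the formulas nor the remaining arguments of links. All proof schemata displayed in~\cite{DLRW} are plain. By induction along the recursion, the end-sequent of any schema holds for all $n$ in every standard model.

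\begin{definition}[invariant]
An \emph{invariant} for $A$ is a formula $J(x)$, with no other free variable, such that $J(0)$, $J(x)\impl J(s(x))$ and $J(x)\impl A(x)$ are valid.
\end{definition}

The next fact is a variant of the comparison with induction rules in~\cite{DLRW}.

\begin{proposition}\label{prop:inv}
$A$ has a plain proof schema iff it has an invariant.
\end{proposition}

\begin{proof}
Given $J$, let $\psi_2$ have the end-sequent $\seq J(n)$. Its base case proves $J(0)$, and its step case cuts the link $\psi_2(k)$ with a proof of $J(k)\seq J(s(k))$. The symbol $\psi_1$ proves $A(0)$ directly and $A(s(k))$ from the link $\psi_2(s(k))$.

Conversely, take a plain schema. Let $A_i(n)$ be the formula of $S_i$, closed universally over $\vec x$. Put $J_i=A_i\land\cdots\land A_\alpha$ and $J_{\alpha+1}=\top$. We show by descending induction that $J_i(0)$ and $J_i(k)\impl J_i(s(k))$ are valid. Fix a model and a value of $k$ satisfying $J_i$. By hypothesis, $J_{i+1}$ holds at all $s^l(k)$ and $s^l(0)$. So every leaf of $\nu_i$ is true under all assignments with this value of $k$. The rules preserve this property, because $k$ is not an eigenvariable. Hence $A_i(s(k))$ holds. The same argument for $\pi_i$, with $k=0$, uses only $J_{i+1}$ and gives $A_i(0)$. Thus $J_1$ is an invariant.
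\end{proof}

\section{The Width of a Proof}\label{sec:width}

We begin with cut-free proofs of Skolemized sequents.

\begin{definition}[Herbrand sequent]\label{def:herbrand}
A \emph{universal sequent} has the form
\[
\forall\vec x\,B_1(\vec x,n),\ \ldots,\ \forall\vec x\,B_l(\vec x,n)\seq
\]
with quantifier-free $B_j$. A \emph{Herbrand sequent} for its $m$-th instance is a finite, propositionally unsatisfiable set of ground instances $B_j\theta$ with $n\theta=\bar m$. (Defining equations and equality axioms must be among the hypotheses if they are to be used.)

The instance $B_j\theta$ \emph{touches} $E\theta$ for every atom and every subterm $E$ of $B_j$. The \emph{graph} of the Herbrand sequent has as vertices the touched expressions and $\bar0,\ldots,\bar m$. Two vertices are adjacent if one instance touches both, or if they are $\bar i$ and $\overline{i+1}$ with $i<m$. The \emph{tree-width} of the Herbrand sequent is that of its graph.
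\end{definition}

\begin{example}\label{ex:ladder}
Consider
\[
\forall x\,R(x,x),\ \ \forall x\,R(x,s(x)),\ \ \forall x\forall y\,(R(s(x),y)\impl R(x,s(y))),\ \ \neg R(0,n)\seq .
\]
For $m=2h$, a Herbrand sequent consists of $R(\bar h,\bar h)$, $\neg R(0,\bar m)$ and
\[
R(\overline{h-j+1},\overline{h+j-1})\impl R(\overline{h-j},\overline{h+j})\qquad(1\le j\le h).
\]
Odd $m$ are similar. The graph is a ladder, obtained by folding the chain of numerals in the middle, so its tree-width is bounded. Note that the proof does not proceed from $0$ to $m$. The natural induction formula is $\forall x\,R(x,n+x)$, although $+$ does not occur in the sequent.
\end{example}

To cover quantified lemmas and eigenvariables we use a more general format. It is a version with explicit sharing of Smullyan's regular sets of quantifier axioms~\cite{Smullyan}. A \emph{vertex} is a first-order variable or a propositional \emph{letter}. Each letter $p$ has a formula $|p|$ as its \emph{label}. For a propositional formula $C$, let $|C|$ be the result of replacing the letters by their labels.

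\begin{definition}[step]
A \emph{step} $e$ consists of
\begin{itemize}
\item a finite set $V(e)$ of vertices, which contains the free variables of the labels of its letters;
\item a set $\Def(e)$ of \emph{definitions} $v:=f(\vec u)$, at most one for each $v$, where $f$ is a function symbol and $v,\vec u$ are variables in $V(e)$;
\item a propositional formula $C(e)$ over the letters in $V(e)$.
\end{itemize}
A \emph{logical step} comes with a proof of $\Def(e)\seq|C(e)|$, where definitions are read as equations. A \emph{witness step} has no definitions, and $C(e)$ is $p\impl q$ with $|p|=\exists x\,B(x)$ and $|q|=B(v)$. Here $v\in V(e)$ is not free in $|p|$ and is called the \emph{witness}. A step \emph{owns} the variables which it defines, and its witness.

The \emph{size} of a step is its number of symbols, including the labels and the proof. A variable or letter counts as one symbol.
\end{definition}

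\begin{definition}[diagram]
A \emph{diagram} for $A(\bar m)$ is a finite family of steps with a linear order on its variables. It consists of logical steps, witness steps, the $m$ \emph{counting steps}
\[
(\{z_i,z_{i+1}\},\ \{z_{i+1}:=s(z_i)\},\ \top)\qquad(0\le i<m),
\]
and one \emph{goal step} $(\{z_0,z_m,p\},\ \{z_0:=0\},\ \neg p)$ with $|p|=A(z_m)$. We require:
\begin{itemize}
\item[(D1)] If two steps own the same variable, both contain the same definition of it.
\item[(D2)] A defined variable is greater than the arguments in its definition. A witness for $\exists x\,B(x)$ is greater than the free variables of this formula.
\item[(D3)] The formulas $C(e)$ are jointly unsatisfiable in propositional logic.
\end{itemize}
\end{definition}

There is a diagram for $A(\bar m)$ iff $A(\bar m)$ is valid. Indeed, given a diagram and a model, assign values to the variables in increasing order, following the definitions and choosing true witnesses where they exist. Then $|C(e)|$ holds for all steps other than the goal, so (D3) gives $A(\bar m)$. For the converse, one large logical step suffices.

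\begin{definition}[width]
A \emph{piece} $P$ of a diagram is a subfamily which does not contain the goal step. Its \emph{boundary} $\partial P$ is the set of vertices occurring both in $P$ and outside $P$. Its \emph{weight} $\wt P$ is the number of its counting steps.

A \emph{decomposition} is a rooted binary tree whose leaves are the steps other than the goal. Each node is identified with the piece formed by the leaves below it. The decomposition has \emph{width at most $w$} if $|\partial P|\le w$ for all nodes $P$ and all steps of the diagram have size at most $w$. We write $\wid_A(m)$ for the least width of a decomposition of a diagram for $A(\bar m)$, or $\infty$ if there is none.
\end{definition}

Apart from the bound on steps, this is the branch-width of Robertson and Seymour~\cite{RS}.

\begin{proposition}\label{prop:tw}
For every universal sequent there is a constant $\kappa$ such that each Herbrand sequent of tree-width $t$ yields a diagram of width at most $\max(t+4,\kappa)$.
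\end{proposition}

\begin{proof}
Take a variable $v_u$ for each term $u$ in the graph, and put $z_i=v_{\bar i}$. Order these variables compatibly with the subterm relation. For each atom $R(u_1,\ldots,u_a)$ in the graph take a letter labelled $R(v_{u_1},\ldots,v_{u_a})$.

An instance $B\theta$ becomes a logical step. Its vertices are $p$, $z_m$ and those of the expressions it touches. It has the definition $v_{f(\vec u)\theta}:=f(v_{u_1\theta},\ldots,v_{u_a\theta})$ for each subterm $f(\vec u)$ of $B$. Its formula is $p\lor B\theta$, with atoms replaced by their letters. Conditions (D1)--(D3) hold, and the steps have bounded size.

Root a tree decomposition of width $t$. The vertices touched by an instance form a clique, and so do those of a counting step. We can therefore attach each step as a leaf to a bag containing these vertices. Make the tree binary by duplicating bags, deleting branches without steps and contracting unary nodes. The boundary of each node lies in a bag, except possibly for $p,z_0,z_m$.
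\end{proof}

\begin{proposition}\label{prop:easy}
If $A$ has an invariant, then $\wid_A$ is bounded.
\end{proposition}

\begin{proof}
Take letters $q_i$ labelled $J(z_i)$. Use logical steps with the formulas $q_0$, $q_i\impl q_{i+1}$ and $q_m\impl p$; the first has the definition $z_0:=0$, and those of the second kind have $z_{i+1}:=s(z_i)$. List them together with the counting steps by increasing $i$. The initial segments and the single steps form a decomposition of bounded width.
\end{proof}

\section{Types of Pieces}\label{sec:types}

A \emph{strand} of a piece $P$ is a maximal nonempty sequence of consecutive counting steps in $P$. It leads from some $z_a$ to some $z_b$ and has length $b-a$. Both ends lie in $\partial P$, since each occurs in the goal step or in a counting step outside $P$.

\begin{definition}[type]
The \emph{type} of a piece $P$ consists of the following data, up to renaming of vertices and bound variables:
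\begin{itemize}
\item[(T1)] the set $\partial P$, with the sorts and the order of its variables and the labels of its letters;
\item[(T2)] for each variable in $\partial P$, whether it is owned inside $P$, whether it is owned outside $P$, and its definition if both hold;
\item[(T3)] the pairs $(x_1,y_1),\ldots,(x_r,y_r)$ of first and last variables of the strands, in increasing order;
\item[(T4)] the set $\beta_P$ of truth assignments to the letters in $\partial P$ which extend to an assignment satisfying $C(e)$ for all $e\in P$.
\end{itemize}
\end{definition}

The free variables of the labels in (T1) and the arguments of the definitions in (T2) occur on both sides, so they belong to $\partial P$. The type does not record the lengths of the strands.

Suppose $|\partial P|\le w$ and all steps have size at most $w$. Then (T1)--(T3) can be written with $O(w^2)$ symbols from an alphabet of size $O(w)$, and there are at most $2^{2^w}$ choices for (T4). So the number of such types is at most
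\begin{equation}\label{eq:N}
N(w)=2^{2^{w+c_0}},
\end{equation}
where $c_0\in\N$ depends only on the signature.

\subsection{Exchanging Pieces}

\begin{lemma}\label{lem:exchange}
Let $P$ be a piece of a diagram $D$ for $A(\bar m)$, and let $P'$ be a piece of the same type in a diagram $D'$. Rename $P'$ so that its boundary is identified with $\partial P$ and its other vertices are new. Then $(D\setminus P)\cup P'$, suitably ordered, is a diagram for the instance $m-\wt P+\wt{P'}$ of $A$. Every piece contained in $P'$ keeps its type. If $P$ and $P'$ are nodes of decompositions of width at most $w$, then grafting the subtree at $P'$ in place of that at $P$ gives such a decomposition.
\end{lemma}

\begin{proof}
A variable owned both in $P'$ and in $D\setminus P$ has, on both sides, the definition recorded in (T2). This gives (D1). The orders on the two sides agree on the common variables. Hence they have a common linear extension, which satisfies (D2). Condition (D3) follows from $\beta_P=\beta_{P'}$. By (T3), each strand of $P$ is replaced by a strand with the same ends. The counting steps therefore again form a chain from $z_0$ to the former $z_m$. The chain is increasing, so it repeats no variable.

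Let $Q\subseteq P'$. A vertex of $Q$ occurs outside $Q$ iff it occurs in $P'\setminus Q$ or belongs to $\partial P'$. Thus $\partial Q$ is unchanged. By (T2) for $P'$, ownership outside $Q$ is unchanged too. The remaining data of the type are inherited from $P'$. Finally, $P$ and $P'$ meet $D\setminus P$ in the same vertices, so the nodes outside the grafted subtree keep their boundaries.
\end{proof}

\subsection{The Formula of a Type}

Exchanging pieces produces proofs of new instances. To obtain a schema we must also express inside the logic what a piece proves. Its strands are represented by new unary function symbols.

\begin{definition}[formula of a type]
Let $P$ have type $\tau$, and let $g_1,\ldots,g_r:\omega\to\omega$ be new symbols. Regard $\beta_P$ as a propositional formula and start from
\[
|\beta_P|\ \land\ \bigwedge_{i=1}^r y_i=g_i(x_i).
\]
Bind the variables $v\in\partial P$, the least one outermost, as follows:
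\begin{itemize}
\item by $\forall v$, if $v$ is not owned inside $P$;
\item by $\exists v$, if $v$ is owned inside $P$ but not outside;
\item by $\exists v\,(v=f(\vec u)\land\cdots)$, if $v$ is owned on both sides and is defined as $f(\vec u)$.
\end{itemize}
The resulting sentence is denoted by $I_P(\vec g)$ or $I_\tau(\vec g)$.
\end{definition}

We call the three kinds of variables \emph{universal}, \emph{existential} and \emph{forced}. We argue with the usual evaluation game. Values are assigned in increasing order. An opponent chooses the universal ones, we choose the existential ones, and the forced ones are computed. The sentence is true iff we have a strategy which makes the initial conjunction true.

A \emph{word} over unary function symbols denotes their composition. In the next two lemmas, validity refers to all interpretations of the new symbols.

\begin{lemma}\label{lem:compose}
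Let the piece $P$ be the disjoint union of $P_1$ and $P_2$, whose strands are represented by $\vec g$ and $\vec h$. The $i$-th strand of $P$ is a concatenation of strands of $P_1$ and $P_2$; let $W_i$ be the corresponding word over $\vec g,\vec h$. Then
\[
I_{P_1}(\vec g)\land I_{P_2}(\vec h)\impl I_P(\vec W)
\]
is valid.
\end{lemma}

\begin{proof}
Fix a model and winning strategies for $I_{P_1}$ and $I_{P_2}$. Let $P_0$ be the complement of $P$ in the diagram. The set $U=\partial P_1\cup\partial P_2$ consists of the vertices occurring in at least two of $P_0,P_1,P_2$. It contains $\partial P$. For a variable $v\in U$, let $O(v)\subseteq\{0,1,2\}$ be the set of parts in which it is owned. We play the three games together, treating the variables of $U$ in increasing order.
\begin{itemize}
\item If $|O(v)|\ge2$, then by (D1) at least two parts contain the same definition $v:=f(\vec u)$. So $\vec u$ lies in $U$ and already has values. Give $v$ the value $f(\vec u)$.
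\item If $O(v)=\{i\}$ with $i\in\{1,2\}$, then $v$ belongs to $\partial P_i$ and is existential there. Use the strategy for $I_{P_i}$.
\item If $O(v)\subseteq\{0\}$ and $v\in\partial P$, then $v$ is universal in $I_P$. Take the opponent's move in that game. If $O(v)\subseteq\{0\}$ and $v\notin\partial P$, choose any value.
\end{itemize}
In the game for $P_i$, the forced variables fall under the first case, and the existential variables are exactly those with $O(v)=\{i\}$. This play thus follows the winning strategy. In the game for $P$, the forced variables fall under the first case and the universal ones under the third. So we have described a legal strategy for $I_P$.

At the end, give each letter in $U$ the truth value of its label. This assignment satisfies $\beta_{P_1}$ and $\beta_{P_2}$. The letters outside $U$ occur in only one part, so the two satisfying extensions can be combined. Hence $|\beta_P|$ holds. The strand equations of $P_1$ and $P_2$ hold too, and composing them gives those of $P$.
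\end{proof}

\begin{lemma}\label{lem:three}
Let $P$ be a piece of a diagram for $A(\bar m)$, where $m\ge1$.
\begin{itemize}
\item[(a)] If the strands of $P$ have lengths $\ell_1,\ldots,\ell_r$, then $I_P(s^{\ell_1},\ldots,s^{\ell_r})$ is valid.
\item[(b)] If $P'\supseteq P$ is a piece, then $I_P(\vec g)\impl I_{P'}(\vec W)$ is valid for some words $W_j$ over $s,\vec g$. Together these words contain each $g_i$ exactly once, and $s$ exactly $\wt{P'}-\wt P$ times.
\item[(c)] $I_P(\vec g)\impl A(W(0))$ is valid for some word $W$ over $s,\vec g$ which contains each $g_i$ exactly once, and $s$ exactly $m-\wt P$ times.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The empty piece has the formula $\top$. By Lemma~\ref{lem:compose} it remains to consider a single step $e$. Assign values to all variables of $V(e)$ in increasing order. Follow the definitions of $e$, and choose its witness correctly if possible. A variable not owned by $e$ gets the opponent's value if it lies in the boundary, and any value otherwise. This is a legal strategy, because by (D1) a witness in the boundary is existential. It makes $|C(e)|$ true, and hence $|\beta_{\{e\}}|$. For a counting step it also gives $y_1=s(x_1)$.

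(b) Apply Lemma~\ref{lem:compose} to $P$ and $P'\setminus P$, and use (a) for the latter.

(c) By (b) we may assume that $P$ contains all steps but the goal. Its only strand leads from $z_0$ to $z_m$. The goal owns $z_0$, so this variable is universal or forced to be $0$. Consider a winning play with $z_0=0$. In it $z_m=g_1(0)$ and $|\beta_P|$ hold. By (D3), $\beta_P\land\neg p$ is unsatisfiable. Therefore $A(z_m)$ holds.
\end{proof}

\begin{example}\label{ex:ladder2}
Take the diagram of Example~\ref{ex:ladder} for $m=2h$. For $1\le j<h$, let $P_j$ consist of the step for $R(\bar h,\bar h)$, the first $j$ implications, and the counting steps from $x=z_{h-j}$ to $y=z_{h+j}$. All these pieces have the same type. Its formula is
\[
\forall x\,\exists y\,\forall z\,\big((A(z)\lor R(x,y))\land y=g(x)\big),
\]
that is, $\forall z\,A(z)\lor\forall x\,R(x,g(x))$. For $P_j\subseteq P_{j+1}$, part (b) gives $I(g)\impl I(sgs)$. Substituting $x\mapsto a+x$ for $g$ recovers the generalization noted in Example~\ref{ex:ladder}.
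\end{example}

\section{From Instances to Schemata}\label{sec:main}

\subsection{Loops}

A piece may have many strands, and a larger piece may permute and merge them. To keep track of their total length we need addition to be associative and commutative, which it need not be in a model. As in Solovay's method of shortening cuts (see~\cite{Pudlak}), we pass to a definable part on which it behaves well. Write $\sigma_a$ for the map $x\mapsto a+x$.

\begin{lemma}\label{lem:monoid}
There is a formula $G(a)$ such that, in every model, the maps $\sigma_a$ with $G(a)$ form a commutative monoid under composition which contains $s$.
\end{lemma}

\begin{proof}
Let $G_0(a)$ say that $\sigma_{a+y}=\sigma_a\sigma_y$ for all $y$. The rules for $+$ give $G_0(0)$ and $G_0(\bar1)$, with $\sigma_0=\mathrm{id}$ and $\sigma_{\bar1}=s$. If $G_0(a)$ and $G_0(b)$ hold, then
\[
\sigma_{(a+b)+y}=\sigma_{a+(b+y)}=\sigma_a\sigma_b\sigma_y=\sigma_{a+b}\sigma_y ,
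\]
so $G_0(a+b)$ holds. Hence $M_0=\{\sigma_a\mid G_0(a)\}$ is a monoid containing $s$. Let $M_1$ be its submonoid of maps commuting with $s$. The centre of $M_1$ is a commutative monoid containing $s$. Let $G(a)$ be the first-order formula saying that $\sigma_a$ belongs to this centre.
\end{proof}

\begin{definition}[loop]
A \emph{loop} of type $\tau$ is a pair of pieces $Q\subseteq Q'$ of one diagram, both of type $\tau$, with $\wt Q<\wt{Q'}$. Its \emph{period} is $\wt{Q'}-\wt Q$.
\end{definition}

\begin{proposition}\label{prop:loop}
Let a diagram $D$ for $A(\bar m)$ have a piece $P$ of type $\tau$. Let $Q\subseteq Q'$ be a loop of type $\tau$ and period $d$, possibly in another diagram.
\begin{itemize}
\item[(a)] There is a formula $K(x)$ such that $K(\bar m)$, $K(x)\impl K(s^d(x))$ and $K(x)\impl A(x)$ are valid.
\item[(b)] For every $j$, the instance $m+jd$ has a diagram with $|D|+j\,|Q'\setminus Q|$ steps, all of them renamed copies of steps of $D$ or $Q'$. It has width at most $w$ if $P,Q,Q'$ are nodes of decompositions of width at most $w$, with $Q$ below $Q'$.
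\end{itemize}
\end{proposition}

\begin{proof}
(a) The piece $Q'$ has a strand, hence so does $P$, and Lemma~\ref{lem:three} applies to both diagrams. Let $K(x)$ be
\[
\exists a_1\cdots\exists a_r\Big(\bigwedge_{i=1}^r G(a_i)\ \land\ I_\tau(\sigma_{a_1},\ldots,\sigma_{a_r})\ \land\ x=s^{m-\wt P}\sigma_{a_1}\cdots\sigma_{a_r}(0)\Big).
\]
All powers of $s$ lie in the monoid of Lemma~\ref{lem:monoid}. So Lemma~\ref{lem:three}(a) for $P$ gives $K(\bar m)$.

Suppose $\vec a$ witnesses $K(x)$. Lemma~\ref{lem:three}(b) for the loop gives $I_\tau(W_1,\ldots,W_r)$, where the $W_i$ are products of $s$ and the $\sigma_{a_j}$. Each $W_i$ is $\sigma_{b_i}$ for some $b_i$ satisfying $G$. By commutativity,
\[
\sigma_{b_1}\cdots\sigma_{b_r}=s^d\sigma_{a_1}\cdots\sigma_{a_r}.
\]
Thus $\vec b$ witnesses $K(s^d(x))$. Again by commutativity, the term $W(0)$ of Lemma~\ref{lem:three}(c) for $P$ has the value $x$. Hence $A(x)$ holds.

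(b) Exchange $P$ for $Q'$, and then the copy of $Q$ for $P$. By Lemma~\ref{lem:exchange} the result is a diagram for the instance $m+d$, in which the copy of $P$ again has type $\tau$. The width bound is preserved. Repeat this $j$ times.
\end{proof}

\begin{proposition}\label{prop:cover}
Let $d\ge1$, and let $A(\bar m)$ be valid for $m<m_0$. Suppose that each $m$ with $m_0\le m<m_0+d$ has a diagram with a piece whose type admits a loop of period dividing $d$. Then $A$ has an invariant.
\end{proposition}

\begin{proof}
Let $K$ be the disjunction of the $d$ formulas given by Proposition~\ref{prop:loop}(a). It holds at $m_0,\ldots,m_0+d-1$, is preserved by $s^d$, and implies $A$. Therefore $\bigwedge_{i<d}K(s^i(x))$ holds at $m_0$ and is preserved by $s$. An invariant is
\[
J(x)\ =\ \bigvee_{i<m_0}x=\bar i\ \ \lor\ \ \bigwedge_{i<d}K(s^i(x)).\qedhere
\]
\end{proof}

\subsection{The Main Theorems}

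Put $c=c_0+2$, where $c_0$ is the constant in~\eqref{eq:N}.

\begin{theorem}[cutoff]\label{thm:cutoff}
Suppose that a diagram $D_m$ of width at most $w$ for $A(\bar m)$ is given for every
\[
m\le 2^{2^{2^{w+c}}}.
\]
Then $A$ has an invariant, and hence a plain proof schema. Moreover, every instance $A(\bar m)$ has a diagram of width at most $w$ with $O(m)$ steps, obtained from the given diagrams by iterating a loop.
\end{theorem}

\begin{proof}
Let $N=N(w)$ and $m_0=2^N$. Since $m_0+2^{N^2}\le2^{N^2+1}\le2^{2^{2^{w+c}}}$, we have diagrams for all $m<m_0+2^{N^2}$. Fix decompositions of them of width at most $w$.

Take such an $m\ge m_0$. Descend from the root of the decomposition, always to a child which has at least half the weight of its parent. The path ends in a leaf of weight $1$. Let $1=a_0<a_1<\cdots<a_t=m$ be the weights which occur on it. Then $a_{i+1}\le2a_i$, so $a_i\le2^i$ and $t\ge N$. Choose nodes on the path with weights $a_0,\ldots,a_N$. Two of them have the same type $\tau_m$. They form a loop of period less than $2^N$.

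For each type which occurs as some $\tau_m$, fix one such loop. There are at most $N$ types, so the product $d$ of the chosen periods is at most $2^{N^2}$. For $m_0\le m<m_0+d$, the diagram $D_m$ has a node of type $\tau_m$, and the loop fixed for this type has a period dividing $d$. Proposition~\ref{prop:cover} gives the invariant. Proposition~\ref{prop:loop}(b) gives the diagrams for all $m\ge m_0$.
\end{proof}

\begin{theorem}[characterization]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item $A(n)$ has a plain proof schema.
\item The function $\wid_A$ is bounded.
\item All instances of $A$ are valid, and $\wid_A(m)\le L(m)-c$ for all sufficiently large $m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:inv} and~\ref{prop:easy} show that 1 implies 2, and 2 clearly implies 3. Assume 3. Choose $w$ at least as large as $\wid_A(m)$ for the finitely many exceptional $m$. For the other $m\le2^{2^{2^{w+c}}}$ we have $\wid_A(m)\le L(m)-c\le w$. Now apply Theorem~\ref{thm:cutoff}.
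\end{proof}

\begin{theorem}[automation]\label{thm:decide}
There is an algorithm which, given $A$ and $w$, decides whether $\wid_A(m)\le w$ for all $m$, and in the positive case computes a plain proof schema for $A$.
\end{theorem}

\begin{proof}
Fix $m$, and consider a diagram for $A(\bar m)$ of width at most $w$ with as few steps as possible. No branch of its decomposition has two nodes of the same type and weight. Otherwise Lemma~\ref{lem:exchange} would let us replace the larger piece by the smaller. So the depth is at most $(m+1)N(w)$. Up to renaming, there are finitely many candidates of this depth with steps of size at most $w$. Each can be checked, because logical steps come with their proofs. Hence $\wid_A(m)\le w$ is decidable.

By Theorem~\ref{thm:cutoff}, finitely many $m$ suffice. Its proof constructs an invariant from the diagrams found. The validity conditions of the invariant can then be proved by search, and Proposition~\ref{prop:inv} yields the schema.
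\end{proof}

For cut-free proofs, the construction also describes Herbrand sequents of all instances by finitely many diagrams and loops.

\begin{corollary}\label{cor:herbrand}
Suppose that every instance of a universal sequent has a Herbrand sequent, of tree-width at most $L(m)-c-4$ for all large $m$. Then the sequent has a plain proof schema, and its instances have Herbrand sequents with $O(m)$ members.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cutoff}, for large $w$, to the diagrams of Proposition~\ref{prop:tw}. The goal letter $p$ is the only letter with a non-atomic label, so exchanges identify it with itself. Every logical step of the resulting diagrams therefore still has the form $p\lor B\theta$. Unfold all definitions and replace the undefined variables by ground terms. The formulas $B\theta$ become ground instances of the hypotheses for the new value of $m$. They are unsatisfiable by (D3).
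\end{proof}

Taking for $\Acal$ the axioms of Peano arithmetic gives an analogue of Kreisel's conjecture, with width in place of the number of steps.

\begin{corollary}
Let $\Acal$ be Peano arithmetic, and let all instances of $A$ be provable. Then $\forall x\,A(x)$ is provable iff $\wid_A(m)\le L(m)-c$ for all large $m$.
\end{corollary}

\begin{proof}
An invariant yields $\forall x\,A(x)$ by induction. Conversely, if $\forall x\,A(x)$ is provable, then $A$ is its own invariant.
\end{proof}

\section{A Gap in Herbrand Complexity}\label{sec:gap}

The machine example of the introduction carries unbounded information from one time step to the next inside its terms. We now exclude this and obtain a theorem about length alone.

An \emph{indexed} symbol is an uninterpreted predicate symbol, or function symbol with values in $\iota$, whose first argument has sort $\omega$ and whose other arguments have sort $\iota$. The first argument is its \emph{level} and is written as a subscript.

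\begin{definition}[local sequent]
A \emph{local sequent} has the form
\[
\Ini,\ \ \bigwedge_{i<n}\Tr(i),\ \ \Fin(n)\seq .
\]
Here $\Ini$, $\Tr(k)$ and $\Fin(n)$ are finite conjunctions of formulas $\forall\vec x\,B$, where $\vec x$ has sort $\iota$ and $B$ is quantifier-free and built from indexed symbols, without equality. All levels are $0$ in $\Ini$, are $k$ or $s(k)$ in $\Tr(k)$, and are $n$ in $\Fin(n)$. The iterated conjunction is the defined predicate $\hat T(n)$ with $\hat T(0)\to\top$ and $\hat T(s(k))\to\hat T(k)\land\Tr(k)$.

A \emph{Herbrand sequent} for the $m$-th instance is a finite, propositionally unsatisfiable set of ground instances of the conjuncts of $\Ini$, of $\Tr(\bar i)$ for $i<m$, and of $\Fin(\bar m)$. Levels in ground terms are numerals. The least cardinality of such a set is the \emph{Herbrand complexity} $H(m)$; it is $\infty$ if there is none.
\end{definition}

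These sequents arise by Skolemizing the statement that an equality-free first-order transition system reaches no bad state in $n$ steps. The arities of the symbols are unrestricted.

We turn a Herbrand sequent of a local sequent into its \emph{block diagram}. Let the block $B_0$ consist of the instances from $\Ini$, the block $B_j$ of those from $\Tr(\overline{j-1})$ for $1\le j\le m$, and $B_{m+1}$ of those from $\Fin(\bar m)$. Represent the level $\bar j$ by $z_j$. For each term $u$ of sort $\iota$, take a separate variable for each maximal interval of consecutive blocks touching $u$. Take one letter for each touched atom.

Labels and definitions are formed as in Proposition~\ref{prop:tw}, with each block using its own variables. They are unambiguous. Indeed, a symbol of level $j$ which comes from $B$ itself, rather than from the substitution, occurs only in $B_j$ or $B_{j+1}$. If both blocks touch an atom or term in this way, both also touch its arguments, and so they use the same variables for them. Order the $z_j$ first and the other variables by the size of their terms.

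Add letters $a,b,t_0,\ldots,t_m$ labelled $\Ini$, $\Fin(z_m)$ and $\hat T(z_0),\ldots,\hat T(z_m)$. An instance $E$ in $B_0$, $B_j$ or $B_{m+1}$ gives a logical step with the formula $a\impl E$, $t_j\impl E$ or $b\impl E$, respectively. There are further logical steps with the formulas $t_j\impl t_{j-1}$ and $p\lor(a\land t_m\land b)$. The steps $t_j\impl\cdots$ contain the definition $z_j:=s(z_{j-1})$, and the steps $a\impl E$ contain $z_0:=0$. With the counting steps and the goal, this is a diagram. Its steps have size at most a constant $\kappa\ge4$ which depends only on the sequent.

\begin{theorem}[gap]\label{thm:gap}
For every local sequent there is an $\varepsilon>0$ with the following property. If $H(m)$ is finite for all $m$, and $H(m)\le\varepsilon\,m\,L(m)$ for all large $m$, then the sequent has a plain proof schema and $H(m)=O(m)$.
\end{theorem}

\begin{proof}
For $1\le j\le m$, let the piece $P_j$ of a block diagram consist of the steps for $B_0,\ldots,B_j$, the steps $t_i\impl t_{i-1}$ with $i\le j$, and the first $j$ counting steps. Its weight is $j$. Every boundary vertex other than $z_0,z_j,a,t_j$ occurs in a step for $B_j$. Hence
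\[
|\partial P_j|\le\kappa(|B_j|+1).
\]

Put $\varepsilon=1/(4\kappa)$. Let $X$ be a large integer, and put $\lambda=L(2X)$, $w=\lfloor\lambda/2\rfloor+\kappa$ and $N=N(w)$. Then
\[
N=2^{O(\sqrt{\log\log X})}=(\log X)^{o(1)}.
\]
So we may assume that $d=(4N)!$ is less than $X$.

Let $X\le m\le2X$, and take the block diagram of a smallest Herbrand sequent. At least $m/2$ indices $j\in[1,m]$ satisfy $|B_j|\le2\varepsilon\lambda$, and hence $|\partial P_j|\le w$. Divide $[1,m]$ into $\lceil m/(4N)\rceil<m/(2N)$ intervals of length at most $4N$. One interval contains more than $N$ of these indices. Two of them give pieces of the same type, and thus a loop of period less than $4N$. This period divides $d$. Proposition~\ref{prop:cover}, with $m_0=X$, gives an invariant and hence a plain schema.

By Proposition~\ref{prop:loop}(b), every $m\ge X$ has a diagram with $O(m)$ steps, copied from these block diagrams. All its variables of sort $\omega$ lie on the chain of counting steps. By (D1), each copy of a step for $\Ini$ is at level $0$, and each copy of a step for $\Tr$ is at two consecutive levels of the chain. The steps for $\Fin$ are never exchanged and remain at its end. Unfolding the definitions and grounding the remaining variables therefore gives $O(m)$ admissible instances. If they were satisfiable, we could make $p$ false and all copies of $a,b,t_j$ true, contradicting (D3).
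\end{proof}

\section{Sharpness of the Bounds}\label{sec:sharp}

We construct a local sequent whose instances are all valid exactly when a given machine does not halt. Each of the three logarithms has its own source. The number $m-1$ has a non-divisor of size $O(\log m)$. Counting modulo that non-divisor takes a queue of about $\log\log m$ cells. And one position in the queue can be followed with about $\log\log\log m$ atoms.

\subsection{Queue Automata}

A \emph{queue automaton} has finitely many states, an initial state $q_0$, a set of accepting states, and a finite alphabet containing a blank $\square$. A transition $\delta=(q,a,b,q')$ goes from $q$ to $q'$, \emph{reads} $a$ and \emph{writes} $b$. For $\mu\ge1$, a \emph{$\mu$-run} of length $m$ is a path $\delta_0\cdots\delta_{m-1}$ from $q_0$ in which $\delta_i$ reads $\square$ if $i<\mu$, and otherwise reads the symbol written by $\delta_{i-\mu}$. It is \emph{accepting} if it ends in an accepting state.

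\begin{lemma}\label{lem:queue}
There is a queue automaton with the following properties, for all $\mu\ge1$.
\begin{itemize}
\item[(a)] If $m\le1$, or if some $\rho$ with $1\le\rho<2^\mu$ does not divide $m-1$, then there is an accepting $\mu$-run of length $m$.
\item[(b)] If $m-1$ is a positive multiple of $\mu\cdot(2^\mu)!$, then there is none.
\end{itemize}
\end{lemma}

\begin{proof}
The first transition writes a marked symbol. Afterwards the automaton writes a marked symbol exactly when it reads one. The output is thereby divided into rows of $\mu$ symbols. A row holds a pair $(\rho,x)$ of binary numbers on two tracks.

The first row is guessed and tested for $\rho\ge1$ and $x=0$. While reading a row $(\rho,x)$, the automaton guesses the next row $(\rho',x')$. It tests that $\rho'=\rho$, that $x'=x+1$ if $x+1<\rho$, and that $x'=0$ otherwise. It also records whether the row being written satisfies $x+1=\rho$. All these relations are recognized by finite automata reading the bits in parallel, so the tests fit into the finite control.

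Reading a marked symbol signals that a row has been completed. Such a transition is allowed only if that row has passed its test. It leads to a non-accepting state iff the row satisfies $x+1=\rho$. All other transitions lead to accepting states, and $q_0$ is accepting.

For each $\rho$ with $1\le\rho<2^\mu$ there are runs of every length. The transition $\delta_i$ reads a mark iff $i=j\mu$ with $j\ge1$, and the row just completed is then $(\rho,(j-1)\bmod\rho)$. So a run of length $m$ fails to accept iff $m-1$ is a positive multiple of $\mu\rho$. Both claims follow.
\end{proof}

\subsection{The Sequent}

Fix this automaton, an integer $r\ge1$, and a deterministic two-counter machine $M$ started with zero counters. We define a local sequent $S_{M,r}$. Its function symbols are a constant $\oo$ and a unary symbol $\ee$, both used at level $0$, and a unary indexed symbol $f^\delta$ for each transition $\delta$ of the automaton. The terms $\ee^j(\oo)$ are called \emph{cells}. All individual variables below are universally quantified.

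The formula $\Ini$ first describes $M$ by Horn clauses. The atom $\Cf_0^{\,l}(y,x_1,x_2)$ says that at time $y$ the machine is at instruction $l$ with counters $x_1,x_2$, where numbers are represented by cells. There is the fact $\Cf_0^{\,1}(\oo,\oo,\oo)$. An increment of the first counter is expressed by
\[
\Cf_0^{\,l}(y,x_1,x_2)\impl\Cf_0^{\,l'}(\ee(y),\ee(x_1),x_2).
\]
Decrements and zero tests use $\ee(x_1)$ and $\oo$ in the premise, and likewise for the second counter. The halting instruction has no such clause. The other conjuncts of $\Ini$ are
\begin{gather}
\Fst_0(\oo),\qquad \Nx_0(x,\ee(x)),\label{eq:cells}\\
\Cf_0^{\,l}(y,x_1,x_2)\impl\Run_0^{q_0,\square}(u,y,u)\quad\text{for every }l.\label{eq:start}
\end{gather}

The formula $\Tr(k)$ preserves the cells and increments a counter stored in them:
\begin{gather}
\Fst_k(x)\impl\Fst_{k+1}(x),\qquad \Nx_k(x,x')\impl\Nx_{k+1}(x,x'),\label{eq:frame}\\
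\Fst_k(x)\impl\Car_k(u,y,x),\label{eq:carry}\\
\begin{aligned}
\Nx_k(x,x')\impl\big[\,&\Dig_k(u,y,x)+\Car_k(u,y,x)\\
&=\Dig_{k+1}(u,y,x)+2^r\Car_k(u,y,x')\,\big].
\end{aligned}\label{eq:add}
\end{gather}
Here $\Dig$ is a tuple of $r$ predicates, read as a digit in base $2^r$, and $\Car$ is a carry bit. The bracket abbreviates the propositional formula expressing this relation between bits. Furthermore, for every transition $\delta=(q,a,b,q')$ and every symbol $a'$, the formula $\Tr(k)$ contains
\begin{gather}
\Run_k^{q,a'}(u,y,f^\delta_k(v))\land\neg\Car_k(u,y,y)\impl\Run_{k+1}^{q',a'}(u,y,v),\label{eq:skip}\\
\Run_k^{q,a}(u,y,f^\delta_k(v))\land\Car_k(u,y,y)\impl\Run_{k+1}^{q',b}(u,y,v).\label{eq:check}
\end{gather}
Finally, $\Fin(n)$ consists of the formulas $\neg\Run_n^{q,a}(u,y,v)$ for all accepting $q$ and all $a$.

The term $u$ names a whole path of the automaton, and the last argument of $\Run$ is its remaining part. Suppose $y=\ee^h(\oo)$, and put $\mu=2^{rh}$. At level $i$, the digits in the first $h$ cells form a number $\gamma_i<\mu$. By \eqref{eq:carry} and~\eqref{eq:add},
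\[
\gamma_i+1=\gamma_{i+1}+\mu\,\Car_i(u,y,y).
\]
So the levels at which $\Car_i(u,y,y)$ holds form one residue class modulo $\mu$. We call them \emph{ticks}. The queue condition is checked only at ticks, but the formulas leave the residue class undetermined.

\begin{lemma}\label{lem:halts}
If $M$ halts, then some instance of $S_{M,r}$ is false in a standard model.
\end{lemma}

\begin{proof}
Let $M$ halt after $h_0$ steps. By Lemma~\ref{lem:queue}(b) there is an $m$ such that no accepting $2^{rh}$-run of length $m$ exists for any $h\le h_0$.

Interpret $\iota$ by the ground terms. Let $\Fst_i$ hold of $\oo$ only, let $\Nx_i$ be the graph of $\ee$, and give $\Cf$ its least interpretation. Then the premise of~\eqref{eq:start} holds only if $y=\ee^h(\oo)$ with $h\le h_0$.

We choose a number $\phi(u,y)$ for each pair of terms. Suppose that $y=\ee^h(\oo)$ with $h\le h_0$, and that
\[
u=f_0^{\delta_0}(f_1^{\delta_1}(\cdots f_{m-1}^{\delta_{m-1}}(v)\cdots)),
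\]
where $\delta_0\cdots\delta_{m-1}$ is a path from $q_0$ to an accepting state. The path is determined by $u$, and it is not a $\mu$-run for $\mu=2^{rh}$. So some $\delta_i$ reads the wrong symbol. Choose $\phi(u,y)\equiv-1-i\pmod\mu$. For all other pairs put $\phi(u,y)=0$.

On the cells, let $\Dig_j(u,y,\cdot)$ be the digits of $\phi(u,y)+j$, and let $\Car_j(u,y,\cdot)$ be the carries produced by adding $1$. On other terms let these predicates be false. Let $\Run$ be the least interpretation closed under \eqref{eq:start}, \eqref{eq:skip} and~\eqref{eq:check}. Then $\Ini$ holds, and $\Tr(j)$ holds for all $j\in\N$.

Suppose that $\Run_m^{q,a}(u,y,v)$ holds with $q$ accepting. Then $(u,y)$ is a pair of the first kind, and the chosen $i$ is a tick. Along the derivation of this atom, the second superscript changes only at ticks. At level $i$ it is therefore the symbol written by $\delta_{i-\mu}$, or $\square$ if $i<\mu$. The derivation continues by~\eqref{eq:check}, so $\delta_i$ reads this symbol. This contradicts the choice of $i$. Hence $\Fin(\bar m)$ holds too.
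\end{proof}

\begin{lemma}\label{lem:runs}
If $M$ does not halt, then all instances of $S_{M,r}$ have Herbrand sequents, $H(m)=O(m\,L(m))$, and the width is at most $(1+2/r)L(m)+O(1)$. The implied constants depend on $M$ and $r$.
\end{lemma}

\begin{proof}
For $m\ge2$, the least non-divisor $\rho$ of $m-1$ is $O(\log m)$, by Chebyshev's bound $\mathrm{lcm}(1,\ldots,j)=2^{\Omega(j)}$. Take the least $h\ge1$ such that $\mu=2^{rh}$ satisfies $2^\mu>\rho$. Then $rh\le L(m)+O(1)$. For $m\le1$ take $h=1$. By Lemma~\ref{lem:queue}(a) there is an accepting $\mu$-run $\delta_0\cdots\delta_{m-1}$, through states $q_0,\ldots,q_m$. Put
\[
y=\ee^h(\oo),\qquad v_m=\oo,\qquad v_i=f_i^{\delta_i}(v_{i+1}),\qquad u=v_0.
\]
With these values of $u$ and $y$, take the following instances:
\begin{itemize}
\item from $\Ini$, those for the first $h$ steps of $M$, the resulting instance of~\eqref{eq:start}, and~\eqref{eq:cells} for the first $h$ cells;
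\item from $\Tr(\bar i)$, the instances of \eqref{eq:frame}--\eqref{eq:add} for the cell $\oo$ and the pairs $(\ee^j(\oo),\ee^{j+1}(\oo))$ with $j<h$, and those of \eqref{eq:skip} and~\eqref{eq:check} for $\delta_i$, $v=v_{i+1}$ and all $a'$;
\item from $\Fin(\bar m)$, the formulas $\neg\Run_m^{q_m,a}(u,y,v_m)$ for all $a$.
\end{itemize}
These are $O((m+1)h)$ formulas.

Consider a truth assignment satisfying the first two groups. Its ticks are the levels below $m$ in some residue class modulo $\mu$. Let $a_i$ be the symbol written at the last tick before $i$, or $\square$ if there is none. By induction, $\Run_i^{q_i,a_i}(u,y,v_i)$ is true for all $i\le m$. For $i=0$ this is~\eqref{eq:start}. If $i$ is not a tick, use~\eqref{eq:skip}. If it is, then $\delta_i$ reads $a_i$ because the path is a $\mu$-run, and we use~\eqref{eq:check}. The case $i=m$ contradicts the third group. So we have a Herbrand sequent.

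List the steps of its block diagram block by block, placing the $j$-th counting step and $t_j\impl t_{j-1}$ with $B_j$, and the step $p\lor(a\land t_m\land b)$ last. In $B_0$, follow the computation of $M$ first. In $B_1,\ldots,B_m$, go through the cells in increasing order and finish with \eqref{eq:skip} and~\eqref{eq:check}. The initial segments and the single steps form a decomposition.

The boundary of an initial segment contains at most $h+1$ variables for cells. Apart from them it contains only $O(1)$ variables, namely those for $u$, the current $v_i,v_{i+1}$, and $z_0,z_i,z_{i+1}$. For each cell it contains at most $r$ digit letters and one letter for $\Nx$. These are of level $i+1$ if the cell has been treated and of level $i$ if not; only the current cell needs both. There are $O(1)$ further letters. So the width is at most
\[
(r+2)h+O(1)\le(1+2/r)L(m)+O(1).\qedhere
\]
\end{proof}

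\begin{theorem}[sharpness]\label{thm:sharp}
For every $\eta>0$ there is a local sequent $S$, over a suitable finite signature, such that
\begin{enumerate}
\item all instances of $S$ are valid, and $H(m)=O(m\,L(m))$;
\item $\wid_S(m)\le(1+\eta)L(m)$ for all large $m$;
\item $S$ has no proof schema, plain or not, whatever defined symbols are added.
\end{enumerate}
Moreover, $S$ can be chosen outside any given recursively enumerable set of sequents which hold in all standard models.
\end{theorem}

\begin{proof}
Choose $r>2/\eta$. Let $\mathcal P$ be the union of the given set and the set of sequents having a proof schema over some finite set of definitions. Then $\mathcal P$ is recursively enumerable. Its members hold in all standard models, since such models can be expanded by primitive recursive definitions. By Lemma~\ref{lem:halts}, $\{M\mid S_{M,r}\in\mathcal P\}$ is a recursively enumerable set of non-halting machines. The set of all non-halting machines is not recursively enumerable. So $S_{M,r}\notin\mathcal P$ for some non-halting $M$, and Lemma~\ref{lem:runs} applies to it.
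\end{proof}

By Theorems~\ref{thm:main} and~\ref{thm:gap}, this sequent has unbounded width and its Herbrand complexity is not $o(m\,L(m))$. For large $w$, all its instances up to $2^{2^{2^{w/(1+\eta)}}}$ have width at most $w$, while some later instance does not. So the triple exponential in Theorem~\ref{thm:cutoff} is necessary.

The leading coefficient in Corollary~\ref{cor:herbrand} is optimal as well. Replace $\bigwedge_{i<n}\Tr(i)$ by $\forall k\,\Tr(k)$ and list the conjuncts separately, which gives a universal sequent. The model of Lemma~\ref{lem:halts} still applies. The listing in Lemma~\ref{lem:runs} gives a path decomposition of the Herbrand sequent, with the same bound up to an additive constant.

\section{Open Problems}

Our results concern one parameter. For the schemata with several parameters in~\cite{CLL,LLM}, arithmetic progressions would have to be replaced by semilinear sets, and we do not know whether the threshold stays the same. The invariants we construct use equality and addition even when the sequent does not. It would be useful to know for which sequents these can be avoided.

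Width counts the size of each step, and hence of each formula used. A measure which also decomposes large formulas might characterize schemata over arbitrary extensions by defined predicates. Since a proof with few inferences may contain large formulas, our results do not decide Kreisel's conjecture itself.

The algorithm of Theorem~\ref{thm:decide} is far from practical. But Propositions~\ref{prop:loop} and~\ref{prop:cover} apply as soon as loops covering all residue classes have been found, which in Example~\ref{ex:ladder} happens for very small instances. It remains to be seen how often the refutations computed by CERES for small parameter values contain such loops, either directly or after lemmas have been introduced.

\end{document}
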